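# Least favourable outcomes for inverse probability weighted prediction in Kuiper distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal predictive method of Yiu, Fong, Walker and Holmes imputes a target trial from an inverse probability weighted Pólya urn, whose spread is set by an effective sample size. We determine the largest asymptotic effective sample size, chosen without the outcomes, for which the Kuiper credible region attains its nominal coverage under every continuous outcome distribution. The solution holds for any known propensity score with an integrable reciprocal. One outcome is least favourable at all credible levels: the rank of the propensity score, multiplied by a random sign. Both effective sample sizes proposed for the method are too large unless the propensity score is constant. At the 95% level, the optimum ranges from about 0.489 to 1 times Kish's effective sample size. The proof rests on a new rearrangement inequality: the range of a Brownian bridge with drift is stochastically largest when the drift is arranged symmetrically and unimodally around the circle. Under strict overlap, we also show that Kish's value is the ceiling for every estimator, and that refitting the propensity score with the clever covariate attains it.

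## 1 Introduction

We study the calibration of predictive causal inference from $n$ independent observations of an outcome $Y$, a binary treatment $T$ and covariates $X$. Yiu et al. (2022) quantify uncertainty by repeatedly imputing a hypothetical randomized trial. Their marginal method starts from the inverse probability weighted outcomes and updates them through a Pólya urn. The user supplies an effective sample size, and two are suggested: the number of units in the arm, and Kish's formula from importance sampling. Their Theorem 3 shows that either choice gives posterior contraction at rate $n^{-1/2}$ for the average treatment effect.

A contraction rate cannot separate these choices, although they give credible regions of different widths. We ask how large the effective sample size can be before the posterior understates the uncertainty in the trial's outcome distribution. We use the Kuiper distance, so a credible region makes simultaneous statements about the probabilities of all outcome intervals, such as all birthweight categories.

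The difficulty is that the error of a weighted distribution function is not distribution-free. Its limit law depends on how the outcome interleaves units with large and small weights. Finding the worst case means minimizing a log-concave function over an infinite-dimensional convex set, and convexity does not identify which extreme point is the minimizer.

We solve this problem for each distribution of the propensity score with an integrable reciprocal. The least favourable outcome has conditional mean zero and is unaffected by treatment. It gives a lower bound on the width of every valid region of this type. An effective sample size computed from the weights alone attains the bound.

### 1.1 Related work

The formula of Kish (1965) is known to be an approximation. Elvira et al. (2022) examine its failures in importance sampling, and Shook-Sa and Hudgens (2020) give its outcome-dependent error for a weighted causal mean. Closest to our setting, Pournaderi (2026) obtains process limits and an asymptotic Dvoretzky–Kiefer–Wolfowitz inequality for weighted samples. That paper turns to the bootstrap for exact constants because the limit law is not distribution-free. We identify the extremal limit law for the Kuiper distance, separately for each design.

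The classical comparison for a Gaussian process with drift says that zero drift is the most favourable (Anderson, 1955); see Peres and Sousi (2012) for a related result on the Wiener sausage. We need the least favourable drift among those with a given distribution, which to our knowledge has not been determined. Our proof borrows two devices. One is polarization (Baernstein and Taylor, 1976). The other is to move the endpoints of an interval in opposite directions, as in reflection coupling (Lindvall and Rogers, 1986) and set-valued duality (Diaconis and Fill, 1990).

Section 2 describes the method and its limiting error. Section 3 gives the rearrangement inequality, the optimal effective sample size, and the bound for arbitrary estimators. Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 Predictive framework

### 2.1 Set-up

Let $(Y_i,T_i,X_i)$, $i=1,\ldots,n$, be i.i.d., with propensity score $\pi(x)=P(T=1\mid X=x)$. We call the law of $(T,X)$ the *design* and hold it fixed. The *outcome law* $Q$ is the conditional distribution of $Y$ given $(T,X)$. We discuss the treated arm; for the control arm, replace $(T,\pi)$ by $(1-T,1-\pi)$.

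Under the identification assumptions of Yiu et al. (2022), a treated trial participant has $X$ drawn from the design and $Y$ drawn from $Q(\cdot\mid 1,X)$. Write $P_{\mathcal E}$ for this joint law and $F$ for its outcome distribution function. Let $\mathcal Q$ contain all $Q$ for which $F$ is continuous.

**Assumption 1 (Integrable weights).** *The propensity score is known and $\kappa=E[1/\pi(X)]<\infty$.*

This is weaker than *strict overlap*, which requires $\varepsilon\le\pi(X)\le1-\varepsilon$ for some $\varepsilon>0$.

Put $W_i=T_i/\pi(X_i)$ and $\lambda_i=W_i/\sum_jW_j$. The first-step predictive and the limit of the urn have distribution functions

$$F_n(y)=\sum_i\lambda_i1(Y_i\le y),\qquad F_\infty(y)=\sum_i\omega_i1(Y_i\le y),\qquad \omega\sim\mathrm{Dir}(\tilde n\lambda_1,\ldots,\tilde n\lambda_n).$$

Here $\tilde n$ is the effective sample size.

**Assumption 2 (Outcome-blind effective sample size).** *The quantity $\tilde n$ is a function of $(T_i,X_i)_{i\le n}$, and $\tilde n/n$ converges in probability to a constant $\nu\in(0,\infty)$.*

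The two choices of Yiu et al. (2022) satisfy this assumption. The count $\tilde n_{\rm obs}=\sum_iT_i$ has $\nu=E[\pi(X)]$. Kish's value $\tilde n_{\rm Kish}=1/\sum_i\lambda_i^2$ has $\nu=1/\kappa\le E[\pi(X)]$.

Write $\operatorname{osc}f=\sup f-\inf f$. The distance of Kuiper (1960) is

$$d(F,G)=\operatorname{osc}(F-G).$$

It equals the largest difference between the probabilities that $F$ and $G$ assign to an interval. In particular, it bounds the Kolmogorov distance and, for outcomes in $[0,1]$, the difference in means.

Fix $\alpha\in(0,1)$, and let $r_n$ be the posterior $(1-\alpha)$-quantile of $d(F_\infty,F_n)$. The credible region is $\{G:d(G,F_n)\le r_n\}$. Its worst-case coverage is

$$c_n=\inf_{Q\in\mathcal Q}P_Q\{d(F_n,F)\le r_n\}.$$

We call the region *honest* if $\liminf_n c_n\ge1-\alpha$.

### 2.2 The limiting error

Let $B$ be standard Brownian motion on $[0,1]$, and let $\beta(s)=B(s)-sB(1)$ be its bridge. Denote the $(1-\alpha)$-quantiles of $\operatorname{osc}\beta$ and $\operatorname{osc}B$ by $v_\alpha$ and $b_\alpha$.

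Sampling variability is governed by the tilted law

$$d\tilde P=\frac{dP_{\mathcal E}}{\kappa\pi(X)}.$$

Let $H$ be the distribution function of $Y$ under $\tilde P$, and define

$$h_Q(s)=\tilde E[\kappa\pi(X)\mid H(Y)=s],\qquad u_Q(s)=\int_0^sh_Q,\qquad R_Q=\operatorname{osc}\{B-u_QB(1)\}.\tag{1}$$

**Proposition 1 (Posterior and sampling limits).** *Under Assumptions 1 and 2, the following hold uniformly over $Q\in\mathcal Q$.*

1. *$\sqrt{\tilde n}\,r_n\to v_\alpha$ in probability.*
2. *The bounded Lipschitz distance between the laws of $\sqrt{n/\kappa}\,d(F_n,F)$ and $R_Q$ tends to zero.*

This follows from standard weak convergence theory. The posterior fluctuates like a Brownian bridge, while the sampling error is a bridge plus the random drift $\{s-u_Q(s)\}B(1)$. It remains to find the outcome law whose drift does the most harm.

## 3 Least favourable outcomes

### 3.1 A rearrangement inequality

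For $h\in L^1[0,1]$ with mean $\bar h$, put

$$R(h)=\operatorname*{osc}_{0\le s\le1}\Big\{\beta(s)+\int_0^s(h-\bar h)\Big\}.$$

Write $h\prec k$ if $\int\varphi(h)\le\int\varphi(k)$ for every convex $\varphi$. This includes the case in which $h$ is a rearrangement of $k$.

Let $k^\uparrow$ be the increasing rearrangement of $k$, and set

$$k^\#(s)=k^\uparrow(|2s-1|).$$

When the ends of $[0,1]$ are joined to form a circle, $k^\#$ is symmetric and unimodal. We use $\le_{\rm st}$ for stochastic order.

**Theorem 1 (Rearrangement of the drift).** *If $h,k\in L^1[0,1]$ and $h\prec k$, then*

$$R(h)\le_{\rm st}R(k^\#).$$

The theorem also has a consequence for testing. If $h$ is bounded with mean zero, then $R(h)$ is the limit of the normalized Kuiper statistic under the densities $1+h/\sqrt n$. Among local alternatives with a given distribution of $h$, the symmetric unimodal one therefore maximizes the power of Kuiper's test at every level.

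The proof folds the circle along a diameter. This splits the path into two independent parts, one of which defines a corridor for the other. Moving the larger drift values to one half of the circle leaves the corridor's law unchanged and replaces the drift inside it by its absolute value. The main step, Lemma 1 in the Appendix, shows that this cannot make it easier to fit a translate of the path into the corridor.

### 3.2 The largest honest effective sample size

From now on, $k$ is the quantile function of $\kappa\pi(X)$ under $\tilde P$. It depends only on the design and satisfies $0\le k\le\kappa$ and $\int_0^1k=1$. With $L(s)=\int_0^sk$, define

$$u^*(s)=\frac{1+\operatorname{sgn}(2s-1)L(|2s-1|)}2,\qquad R^*=\operatorname{osc}\{B-u^*B(1)\}.\tag{2}$$

Let $q_\alpha$ be the $(1-\alpha)$-quantile of $R^*$.

We construct an outcome law $Q^*$ as follows. Let $G$ be the distribution function of $\pi(X)$ under $\tilde P$. Given $(T,X)$, draw $V$ uniformly from $[G(\pi(X)-),G(\pi(X))]$, and set

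$$Y=\pm V$$

with an independent fair sign. Thus $V$ is the rank of the propensity score, with ties broken at random. If $\pi(X)$ has a continuous distribution, the outcome $Y=\pm\pi(X)$ is equivalent for our purposes.

The curve $L$ has a simple sample version. Order the positive weights as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$, and let $L_n$ be the broken line through

$$\Big(\tilde n_{\rm Kish}\sum_{i\le j}\lambda_{(i)}^2,\ \sum_{i\le j}\lambda_{(i)}\Big),\qquad j=0,\ldots,\tilde n_{\rm obs}.$$

Let $\hat q_\alpha$ be the quantile obtained by using $L_n$ in (2). It can be evaluated by simulating Brownian paths.

**Theorem 2 (Optimal effective sample size).** *Suppose that Assumptions 1 and 2 hold.*

1. *The law $Q^*$ belongs to $\mathcal Q$, and for every $Q\in\mathcal Q$,*
$$\operatorname{osc}\beta\le_{\rm st}R_Q\le_{\rm st}R_{Q^*}=R^*.$$

2. *Both $c_n$ and the coverage under $Q^*$ converge to $P(R^*\le v_\alpha/\sqrt{\kappa\nu})$. The region is therefore honest if and only if*
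$$\nu\le\nu^*:=\frac1\kappa\Big(\frac{v_\alpha}{q_\alpha}\Big)^2.$$

3. *The choice $\tilde n^*=\tilde n_{\rm Kish}(v_\alpha/\hat q_\alpha)^2$ satisfies Assumption 2 with $\nu=\nu^*$, so that $c_n\to1-\alpha$.*

In terms of width, every honest region in this family has radius at least $\{q_\alpha-o_P(1)\}\sqrt{\kappa/n}$, and $\tilde n^*$ attains this radius. The lower bound comes from a single bounded outcome that depends on neither $n$ nor $\alpha$.

**Corollary 1 (Comparison with Kish's formula).** *Under Assumption 1,*

$$(v_\alpha/b_\alpha)^2\le\kappa\nu^*\le1.$$

*Equality holds on the right if and only if $\pi(X)$ is almost surely constant. In all other cases, neither $\tilde n_{\rm obs}$ nor $\tilde n_{\rm Kish}$ gives an honest region.*

*Over designs with strict overlap, the infimum of $\kappa\nu^*$ is $(v_\alpha/b_\alpha)^2$. The infimum of $\lim_nc_n$ is $P(\operatorname{osc}B\le v_\alpha)$ for $\tilde n_{\rm Kish}$, and zero for $\tilde n_{\rm obs}$.*

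**Example 1.** Take $\alpha=0.05$. The series of Kuiper (1960) and Feller (1951),

$$P(\operatorname{osc}\beta>x)=2\sum_{j\ge1}(4j^2x^2-1)e^{-2j^2x^2},\qquad P(\operatorname{osc}B>x)=8\sum_{j\ge1}(-1)^{j-1}j\{1-\Phi(jx)\},$$

give $v_\alpha\approx1.747$ and $b_\alpha\approx2.498$. The limiting coverage of a nominal 95% region with Kish's value can thus fall to about 68.1%, and no further. Multiplying Kish's value by 0.489 makes the region honest for every design satisfying Assumption 1. Theorem 2 supplies the best multiplier for the design at hand.

### 3.3 Changing the first-step predictive

Theorem 2 keeps the weighted estimator $F_n$ fixed. We now ask how much could be gained by replacing it.

Consider the one-parameter model

$$\operatorname{logit}\pi_\gamma(x)=\operatorname{logit}\pi(x)+\gamma/\pi(x),$$

and let $\hat\gamma$ be the maximum likelihood estimator based on $(T_i,X_i)_{i\le n}$. The regressor $1/\pi$ is the treated-arm part of the clever covariate (Scharfstein et al., 1999), which Yiu et al. (2022) use in their outcome model. To first order, this refit is the familiar use of the weight as a control variate (Hesterberg, 1995).

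**Theorem 3 (The ceiling for all estimators).** *Suppose that $\pi$ is known and strict overlap holds.*

1. *For any estimators $\hat F_n$, which may use the true design, and any $x>0$,*
$$\limsup_n\inf_{Q\in\mathcal Q}P_Q\{\sqrt{n/\kappa}\,d(\hat F_n,F)\le x\}\le P(\operatorname{osc}\beta\le x).$$
*In particular, balls of radius $v_\alpha/\sqrt{\nu n}$ around $\hat F_n$ can be honest only if $\nu\le1/\kappa$.*

2. *If the weights and Kish's effective sample size are both computed from $\pi_{\hat\gamma}$, then the Pólya urn region satisfies $c_n\to1-\alpha$.*

This is a weighted counterpart of the asymptotic minimax theorem of Dvoretzky et al. (1956), and its proof uses standard efficiency theory. Together with Theorem 2, it identifies $\kappa\nu^*$ as the worst-case efficiency of the original first-step predictive at level $1-\alpha$.

## 4 Discussion

Choosing an effective sample size without the outcomes has an exactly computable cost. For Kuiper regions, it suffices to calibrate the urn against one artificial outcome built from the propensity score.

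The results are asymptotic for a fixed design, and they concern continuous outcomes and a known propensity score. The bound in Theorem 2 applies to the Pólya urn with an outcome-blind effective sample size. It does not apply to schemes that reproduce the outcome-dependent covariance, such as the reweighted Bayesian bootstrap of Saarela et al. (2016).

Our proof uses the rotational invariance of the Kuiper distance. The Kolmogorov distance lacks this invariance, and we have not determined its least favourable outcome for a general design. We conjecture that it is monotone in the propensity score.

## A Proofs

We use three standard facts about a centred Gaussian element $\mathbb G$ of $C[0,1]$.

- **(G1)** The function $(g,x)\mapsto P\{\operatorname{osc}(\mathbb G+g)\le x\}$ is log-concave (Borell, 1974).
- **(G2)** For fixed $x$, it is maximized at $g=0$ (Anderson, 1955).
- **(G3)** If some increment of $\mathbb G$ is nondegenerate, the distribution function of $\operatorname{osc}\mathbb G$ is continuous and strictly increasing on $[0,\infty)$.

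Fact (G3) holds because this distribution function is log-concave, vanishes at zero, lies strictly between zero and one on $(0,\infty)$, and tends to one.

### A.1 Proof of Proposition 1

We ignore the event that no unit is treated. Its probability tends to zero and does not depend on $Q$.

*Part 1.* Let $\Gamma$ be a standard gamma process, and put $\beta_a(s)=\sqrt a\{\Gamma(as)/\Gamma(a)-s\}$. Given the data, $\sqrt{\tilde n}(F_\infty-F_n)$ has the law of $\beta_{\tilde n}\circ F_n$. The treated outcomes have no ties almost surely, so the range of $F_n$ is a grid in $[0,1]$ with mesh $\max_i\lambda_i$.

By the functional central limit theorem, $\beta_a$ converges weakly to the continuous process $\beta$ as $a\to\infty$. Its oscillation over any sequence of grids with vanishing mesh thus converges in law to $\operatorname{osc}\beta$. By (G3), the corresponding quantiles converge to $v_\alpha$. Finally, $\tilde n\to\infty$ and $\max_i\lambda_i\to0$ in probability, and their joint law does not depend on $Q$.

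*Part 2.* Write $\mathbb P_n$ for the empirical measure, and put $\xi_y=W\{1(Y\le y)-F(y)\}$. Then $E\xi_y=0$ and

$$F_n(y)-F(y)=\mathbb P_n\xi_y/\mathbb P_nW,\qquad \mathbb P_nW\to1\ \text{in probability}.$$

A suitably measurable VC-subgraph class with a uniformly square-integrable envelope is Donsker uniformly over the underlying laws (van der Vaart and Wellner, 1996, Theorem 2.8.3). This applies to $\{W1(Y\le y):y\le\infty\}$, because the law of $W$ is fixed and $EW^2=\kappa$.

It follows that $\sqrt{n/\kappa}(F_n-F)$ is approximated in bounded Lipschitz distance, uniformly in $Q$, by the centred Gaussian process with covariance

$$\kappa^{-1}E[\xi_y\xi_{y'}]=\tilde E\big[\{1(Y\le y)-F(y)\}\{1(Y\le y')-F(y')\}\big].\tag{3}$$

This is the covariance of $B(H(y))-F(y)B(1)$.

The laws $\tilde P$ and $P_{\mathcal E}$ are equivalent, so $H$ is continuous and $H(Y)$ is uniform under $\tilde P$. Hence

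$$F(y)=\tilde E[\kappa\pi(X)1\{H(Y)\le H(y)\}]=u_Q(H(y)).$$

The range of $H$ contains $(0,1)$, so the oscillation of the limit is $R_Q$. ∎

### A.2 A corridor inequality

**Lemma 1.** *Let $\eta_1,\ldots,\eta_N$ be independent, centred, nondegenerate normal variables, and let $a_0,\ldots,a_N\in\mathbb R$. For $\delta\in\mathbb R^N$, put*

$$A(\delta)=P\Big\{\text{there is }c\in\mathbb R\text{ with }\Big|c+\sum_{i\le j}(\eta_i+\delta_i)\Big|\le a_j\text{ for all }0\le j\le N\Big\}.$$

*Then $A(\delta_1,\ldots,\delta_N)\ge A(|\delta_1|,\ldots,|\delta_N|)$.*

*Proof.* We may assume that all $a_j\ge0$, since otherwise both sides vanish.

*Step 1: a comparison of intervals.* For nonempty compact intervals $I=[m-w,m+w]$ and $I^*=[m^*-w^*,m^*+w^*]$, write $I\succeq I^*$ if

$$m^*\ge0,\qquad w\ge w^*,\qquad w-|m|\ge w^*-m^*.$$

We also write $I\succeq\varnothing$ for every $I$, including the empty interval. If $I\succeq I^*$, then for all $b\in\mathbb R$ and $a\ge0$,

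$$I+b\succeq I^*+|b|,\qquad I\cap[-a,a]\succeq I^*\cap[-a,a].\tag{4}$$

The first relation follows from the triangle inequality.

For the second, we may assume $I^*\neq\varnothing$ and, after reflecting $I$, that $m\ge0$. Write $I=[-p,q]$ and $I^*=[-p^*,q^*]$. Then $p\le q$ and $p^*\le q^*$, and the comparison says that $p\ge p^*$ and $p+q\ge p^*+q^*$.

Intersection with $[-a,a]$ replaces $(p,q)$ by $(p\wedge a,q\wedge a)$. It preserves $p\le q$ and replaces $p+q$ by

$$\min\{p+q,\ p+a,\ 2a\}.$$

The intersection is empty exactly when this quantity is negative. Both this quantity and $p\wedge a$ are nondecreasing in $(p,p+q)$. The same formulas hold for $I^*$, which proves (4).

*Step 2: a comparison of random intervals.* Let $C,C^*$ be random closed intervals, possibly empty or unbounded, and let $|\cdot|$ denote length. Write $C\trianglerighteq C^*$ if, whenever $I\succeq I^*$,

$$E|I\cap C|\ge E|I^*\cap C^*|\tag{5}$$

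and

$$P(I\cap C\ne\varnothing)\ge P(I^*\cap C^*\ne\varnothing).\tag{6}$$

Clearly $\mathbb R\trianglerighteq\mathbb R$. By (4), the relation $C\trianglerighteq C^*$ implies

$$C-b\trianglerighteq C^*-|b|,\qquad C\cap[-a,a]\trianglerighteq C^*\cap[-a,a].$$

*Step 3: Gaussian noise preserves the comparison.* Suppose that $C\trianglerighteq C^*$, and let $B$ be an independent Brownian motion on $[0,\infty)$. We claim that $C-B(v)\trianglerighteq C^*-B(v)$ for every $v>0$. Fix $I\succeq I^*\neq\varnothing$. We must prove (5) and (6) with $I+B(v)$ and $I^*+B(v)$ in place of $I$ and $I^*$.

For $l\le r$ and a nonempty closed interval $C$,

$$|[l,r]\cap C|=\int_0^r1_C-\int_0^l1_C,\qquad 1([l,r]\cap C\ne\varnothing)=1(r\ge\inf C)-1(l>\sup C).$$

If $[l,r]$ is random and independent of $C$, both expectations therefore depend only on the marginal laws of $l$ and $r$. We may change the dependence between the endpoints, provided they remain ordered.

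Let $\tau=\inf\{s\ge0:B(s)=-w^*\}$, and define

$$I_s=\begin{cases}[m-w-B(s),\ m+w+B(s)],&s\le\tau,\\ I_\tau+B(s)-B(\tau),&s>\tau.\end{cases}$$

Define $I_s^*$ from $(m^*,w^*)$ in the same way, with the same $\tau$. Both intervals remain nonempty because $w\ge w^*$. By the reflection principle, each endpoint is a Brownian motion. Hence $I_v$ and $I_v^*$ can replace $I+B(v)$ and $I^*+B(v)$ in the expectations.

On $\{\tau\ge v\}$ we have $I_v\succeq I_v^*$, so (5) and (6) hold conditionally on $B$. On $\{\tau<v\}$ the interval $I_v^*$ has length zero. This proves the required length inequality for every $v>0$ and every pair $I\succeq I^*$.

Apply that inequality to $[y-\epsilon,y+\epsilon]\succeq[y^*-\epsilon,y^*+\epsilon]$, where $|y|\le y^*$. By Fubini's theorem,

$$E|(I+B(v))\cap C|=\int_IP\{z+B(v)\in C\}\,dz,$$

and the integrand is continuous. Dividing by $2\epsilon$ and letting $\epsilon\downarrow0$ gives

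$$P\{y+B(v)\in C\}\ge P\{y^*+B(v)\in C^*\}\qquad(|y|\le y^*,\ v>0).\tag{7}$$

It remains to compare the intersection probabilities on $\{\tau<v\}$. We have $I_\tau^*=\{m^*\}$. The interval $I_\tau$ has centre $m$ and half-width $w-w^*\ge|m|-m^*$, so it contains a nonrandom point $y$ with $|y|\le m^*$. Thus

$$I_v\ni y+B(v)-B(\tau),\qquad I_v^*=\{m^*+B(v)-B(\tau)\}.$$

Condition on $\tau$ and use the strong Markov property. Inequality (7), with variance $v-\tau$, gives the comparison on this event. This proves the claim.

*Step 4: induction.* Define

$$C_N=[-a_N,a_N],\qquad C_{j-1}=[-a_{j-1},a_{j-1}]\cap(C_j-\delta_j-\eta_j),$$

and define $C_j^*$ with $|\delta_j|$ in place of $\delta_j$. Since $\eta_j$ is independent of $(C_j,C_j^*)$, Steps 2 and 3 give $C_0\trianglerighteq C_0^*$ by backward induction.

The intervals $C_0$ and $C_0^*$ are the sets of admissible $c$ for the two drift sequences. The lemma is (6) with $I=I^*=[-a_0,a_0]$. ∎

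### A.3 Proof of Theorem 1

Fix $x>0$ and put $\Lambda(h)=P\{R(h)\le x\}$. We regard functions as defined on the circle $\mathbb R/\mathbb Z$. The increments of $\beta$ are cyclically stationary, so $\Lambda$ is invariant under rotations of $h$.

*Step 1: polarization.* Suppose that $h$ is constant on each of $m$ equal cells. Consider a reflection $\sigma(s)=j/m-s$ with $j$ an integer, and choose one of the two half-circles bounded by its fixed points. Let $h^\sigma$ equal $\max(h,h\circ\sigma)$ on that half and $\min(h,h\circ\sigma)$ on the other. This operation permutes the cell values. We claim that

$$\Lambda(h^\sigma)\le\Lambda(h).\tag{8}$$

After a rotation, the chosen half is $(0,1/2)$, the reflection is $s\mapsto1-s$, and $h$ is constant on cells of length $1/(2m)$. Let $M(s)=\beta(s)+\int_0^s(h-\bar h)$, and put

$$M_\pm(s)=\tfrac12\{M(s)\pm M(1-s)\},\qquad 0\le s\le\tfrac12.$$

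The bridge covariance gives

$$\operatorname{cov}\{M_+(s),M_-(s')\}=0,\qquad \operatorname{cov}\{M_+(s),M_+(s')\}=\tfrac12(s\wedge s').$$

So $M_+$ is a scaled Brownian motion with drift, independent of $M_-$. The means are

$$EM_+(s)=\tfrac12\int_0^s\{h(v)-h(1-v)\}\,dv,\qquad EM_-(s)=\tfrac12\int_0^s\{h(v)+h(1-v)-2\bar h\}\,dv.$$

Replacing $h$ by $h^\sigma$ leaves the law of $M_-$ unchanged and replaces the drift rate of $M_+$ by its absolute value.

Take $N=2^\ell m$ and $s_j=j/(2N)$. Since $\max\{|a+b|,|a-b|\}=|a|+|b|$, the oscillation of $M$ over $\{s_0,\ldots,s_{2N}\}$ is at most $x$ exactly when some $c$ satisfies

$$|c+M_+(s_j)|\le x/2-|M_-(s_j)|,\qquad j=0,\ldots,N.$$

The drift rate of $M_+$ is constant between consecutive grid points. Conditioning on $M_-$ and applying Lemma 1 therefore proves the grid version of (8). As $\ell\to\infty$, the grid events decrease to $\{\operatorname{osc}M\le x\}$, which proves (8).

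*Step 2: sorting the cells.* Let $\rho_i$ be the circular distance from the midpoint of cell $i$ to the point $o=1/(4m)$. These distances are distinct, and $o$ is not fixed by any reflection in Step 1.

Among the permutations of a given list of cell values that minimize $\Lambda$, choose one, $(h_i)$, that also minimizes $\sum_i\rho_ih_i$. Suppose that $\rho_i<\rho_{i'}$ but $h_i<h_{i'}$. Polarize using the reflection that exchanges these two cells, placing the larger values in the half containing $o$.

In each exchanged pair, the cell in that half is the closer to $o$. Hence $\sum_i\rho_ih_i$ strictly decreases, while $\Lambda$ does not increase by (8). This contradicts the choice of $(h_i)$. So $\Lambda$ is minimized by arranging the values to decrease with distance from $o$.

*Step 3: convex order.* Now let $h\prec k$ be integrable. Let $h_m$ and $k_m$ be the vectors of cell averages of $h$ and of the decreasing rearrangement $k^\downarrow$. Convex order implies

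$$\int_Sh\le\int_0^{|S|}k^\downarrow$$

for measurable $S$, with equality when $S=[0,1]$. Thus $h_m$ is majorized by $k_m$, and so it is a convex combination of permutations of $k_m$ (Rado, 1952).

Identify these vectors with step functions, and let $k_m^\circ$ be the arrangement of $k_m$ found in Step 2. By (G1), $\Lambda(h_m)\ge\Lambda(k_m^\circ)$. This arrangement does not depend on $x$, so

$$R(h_m)\le_{\rm st}R(k_m^\circ).$$

*Step 4: passage to the limit.* We have $h_m\to h$ in $L^1$. The function $k_m^\circ$ places successive cell averages of $k^\downarrow$ alternately to the right and left of zero. It therefore converges in $L^1$ to $s\mapsto k^\downarrow(2|s|)$ on $[-1/2,1/2]$, which is $k^\#$. For continuous $k^\downarrow$ this follows from uniform continuity. The general case follows by density, because averaging and permuting cells are $L^1$ contractions.

The integrated drifts converge uniformly, so $R(h_m)\to R(h)$ and $R(k_m^\circ)\to R(k^\#)$ pathwise. Stochastic order is preserved under these limits. ∎

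### A.4 Proof of Theorem 2

*Part 1.* The variable $Z=-B(1)$ is independent of $\beta$, and $\int h_Q=1$. Consequently $R_Q=R(Zh_Q)$. Conditioning on $Z$ and applying (G2) gives $\operatorname{osc}\beta\le_{\rm st}R_Q$.

Jensen's inequality in (1) gives $h_Q\prec k$, and hence $zh_Q\prec zk$ for every real $z$. If $z\ge0$, then $(zk)^\#=zk^\#$. If $z<0$, then $(zk)^\#$ is the rotation of $zk^\#$ through half the circle. Theorem 1 and rotational invariance give

$$R(zh_Q)\le_{\rm st}R(zk^\#)\qquad\text{for all }z\in\mathbb R.$$

Since $u^*(s)=\int_0^sk^\#$, integrating over $Z$ yields $R_Q\le_{\rm st}R^*$.

For $Q^*$, the variable $V$ is uniform under $\tilde P$, and $\kappa\pi(X)=k(V)$ almost surely. Thus $Y$ is uniform on $[-1,1]$ under $\tilde P$. It has no atoms under the equivalent law $P_{\mathcal E}$, so $Q^*\in\mathcal Q$. Moreover $V=|2H(Y)-1|$, which gives $h_{Q^*}=k^\#$ and $R_{Q^*}=R^*$.

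*Part 2.* Put $x_0=v_\alpha/\sqrt{\kappa\nu}$. By Proposition 1, $\sqrt{n/\kappa}\,r_n\to x_0$ in probability, uniformly in $Q$. For every $\epsilon>0$, that proposition and Part 1 give

$$\liminf_nc_n\ge\inf_QP(R_Q\le x_0-\epsilon)=P(R^*\le x_0-\epsilon).$$

By (G3), the right side tends to $P(R^*\le x_0)$ as $\epsilon\downarrow0$. The coverage under $Q^*$ converges to the same value and bounds $c_n$ from above. By (G3) again, this limit is at least $1-\alpha$ exactly when $x_0\ge q_\alpha$, which is the condition $\nu\le\nu^*$.

*Part 3.* The derivative of $L_n$ is the quantile function of the distribution that places mass $W_i^2/\sum_jW_j^2$ at

$$\pi(X_i)\frac{\sum_jW_j^2}{\sum_jW_j}.$$

By the strong law, these distributions almost surely converge weakly to the law of $\kappa\pi(X)$ under $\tilde P$. Their supports eventually lie in $[0,\kappa+1]$. Their quantile functions thus converge in $L^1$, and $L_n\to L$ uniformly.

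The oscillation in (2) is continuous in $L$, so (G3) gives $\hat q_\alpha\to q_\alpha$. Since $\tilde n_{\rm Kish}/n\to1/\kappa$, the claim follows from Part 2. ∎

### A.5 Proof of Corollary 1

Theorem 2 gives $q_\alpha\ge v_\alpha$. If $\pi(X)$ is constant, then $u^*(s)=s$ and equality holds.

Otherwise $k^\#$ is not constant, and $P\{R(zk^\#)\le v_\alpha\}\to0$ as $|z|\to\infty$. This probability never exceeds $1-\alpha$, by (G2). Integrating over $Z$ gives $P(R^*\le v_\alpha)<1-\alpha$. Hence $\nu^*<1/\kappa\le E[\pi(X)]$.

For the other bound, let $u_{\delta,p}$ be the broken line through $(0,0)$, $(1-\delta,p)$ and $(1,1)$. Pathwise,

$$\operatorname{osc}\{B-u_{\delta,p}B(1)\}\to\operatorname{osc}B\qquad(\delta,p\to0).\tag{9}$$

Indeed, on $[0,1-\delta]$ the path is within $p|B(1)|$ of $B$. On $[1-\delta,1]$ it is within $o(1)$ of the segment joining $0$ and $B(1)$, and this segment lies in the range of $B$.

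Because $0\le k\le\kappa$ and $\int k=1$, we have $k\prec\delta^{-1}1_{[1-\delta,1]}$ whenever $\delta\le1/\kappa$. The latter function is a rotation of its symmetric rearrangement. Conditioning on $Z$ as in Section A.4 gives

$$R^*\le_{\rm st}\operatorname{osc}\{B-u_{\delta,0}B(1)\}.$$

By (9), $R^*\le_{\rm st}\operatorname{osc}B$. This yields the lower bounds on $\kappa\nu^*$ and on the coverage with $\tilde n_{\rm Kish}$.

For sharpness, take $p<1/2$, and let $\pi(X)=p^2$ with probability $p$ and $\pi(X)=1/2$ otherwise. Then $\kappa=1/p+2(1-p)$. A rotation of $k^\#$ has integral $u_{\delta,p}$ with $\delta=2(1-p)/\kappa$. By (9), $R^*$ converges in law to $\operatorname{osc}B$ as $p\to0$, so both lower bounds are approached.

Along the same designs, $\kappa E[\pi(X)]\to\infty$. Theorem 2 then shows that the limiting coverage with $\tilde n_{\rm obs}$ tends to zero. ∎

### A.6 Proof of Theorem 3

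*Part 1.* Fix $m\geq2$. Let $\varphi=(\varphi_1,\ldots,\varphi_{m-1})^\top$ be an orthonormal basis of the mean-zero functions on $[0,1]$ that are constant on $m$ equal cells. For small $\theta$, give the treated outcome the conditional density

$$1+\frac{\theta^\top\varphi(y)}{\kappa\pi(x)},\qquad 0\le y\le1,$$

and let the control outcome be uniform. Strict overlap makes this a valid model that is differentiable in quadratic mean. Its score at zero is $W\varphi(Y)/\kappa$, so its information is $\mathcal I=\kappa^{-1}I_{m-1}$.

The trial outcome has density $1+\theta^\top\varphi$. For $\psi(\theta)=(F(j/m))_{1\le j<m}$, the matrix $\dot\psi\mathcal I^{-1}\dot\psi^\top$ is therefore the covariance of $\sqrt\kappa\,(\beta(j/m))_{1\le j<m}$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to any estimator and any loss with convex symmetric sublevel sets. It bounds the limiting maximal risk of the $\sqrt n$-scaled error from below by the expected loss under $N(0,\dot\psi\mathcal I^{-1}\dot\psi^\top)$. Apply it to

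$$\ell(z)=1\{\operatorname{osc}(0,z_1,\ldots,z_{m-1})>x\sqrt\kappa\}.$$

Since the Kuiper error is at least the oscillation on this grid,

$$\liminf_n\sup_QP_Q\{\sqrt{n/\kappa}\,d(\hat F_n,F)>x\}\ge P\Big\{\operatorname*{osc}_{0\le j\le m}\beta(j/m)>x\Big\}.$$

Let $m\to\infty$ through powers of two. The statement about balls follows from (G3).

*Part 2.* The score for $\gamma$ at zero is $W-1$, with variance $\kappa-1>0$. The usual likelihood expansion gives

$$\hat\gamma=(\kappa-1)^{-1}\mathbb P_n(W-1)+o_P(n^{-1/2}).$$

The derivative of $T/\pi_\gamma(X)$ at zero is $-W(W-1)$, and its second derivative is bounded near zero.

Put $\Delta=H-F$. Then $E[\xi_y(W-1)]=\kappa\Delta(y)$. A Taylor expansion and the uniform law of large numbers for bounded VC classes show that the refitted estimator satisfies

$$\hat F_n(y)-F(y)=\mathbb P_n\Big[\xi_y-\frac{\kappa\Delta(y)}{\kappa-1}(W-1)\Big]+o_P(n^{-1/2}),$$

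uniformly in $y$ and $Q$.

The covariance in (3) equals $H(y\wedge y')-H(y)H(y')+\Delta(y)\Delta(y')$. As in Section A.1, $\sqrt{n/\kappa}(\hat F_n-F)$ is therefore approximated, uniformly in $Q$, by a centred Gaussian process $\mathbb G_Q$ with covariance

$$H(y\wedge y')-H(y)H(y')-\frac{\Delta(y)\Delta(y')}{\kappa-1}.$$

For an independent standard normal $Z$, the process $\mathbb G_Q+Z\Delta/\sqrt{\kappa-1}$ has the law of $\beta\circ H$. After indexing by $s=H(y)$, fact (G2) gives $\operatorname{osc}\mathbb G_Q\le_{\rm st}\operatorname{osc}\beta$. Equality holds when $Y$ is independent of $(T,X)$, since then $\Delta=0$.

The refitted weights depend only on $(T_i,X_i)_{i\le n}$. Their largest normalized value tends to zero, and their Kish size divided by $n$ tends to $1/\kappa$. The first part of Section A.1 thus gives $\sqrt{n/\kappa}\,r_n\to v_\alpha$ in probability, uniformly in $Q$. Hence $c_n\to1-\alpha$. ∎
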